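# The Row Complexity of Streaming Kaczmarz-type Methods for Corrupted, Noisy Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile-based Kaczmarz methods keep about one vector in memory. They solve a Gaussian system in $n$ unknowns in about $n$ steps if the fraction $\beta$ of corrupted equations is small, whereas the solution is identifiable for every $\beta<1/2$. We determine how many equations are needed by an arbitrary method with $n^{1+o(1)}$ bits of memory, when each equation is read once and the noise level is a small positive constant. There are thresholds $\beta_1\le\beta_2\le\cdots$, defined by a one-dimensional moment problem, such that the answer is $n^{d+o(1)}$ for $\beta_d<\beta<\min\{\beta_{d+1},1/2\}$. In particular, $n^{2-o(1)}$ equations are necessary at $\beta=0.32$, and $n^{3-o(1)}$ at $\beta=0.46$. The lower bound uses no hardness conjecture and allows any update rule. It follows from a general memory–sample bound for smooth single-index observations.

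**Keywords.** Randomized Kaczmarz method, Corrupted linear system, Quantile, Memory lower bound, Single-index model

## 1 Introduction

Row-action methods are used in imaging and compressed sensing because they process a large system one equation at a time and store little besides the iterate. In such applications the data usually take the form

$$b=A\hat x+b^c+r,$$

where $A\in\mathbb R^{m\times n}$, the vector $r$ is small noise, and $b^c$ has a fraction $\beta$ of arbitrary nonzero entries.

For consistent, well-conditioned systems, the randomized Kaczmarz iteration

$$x_{k+1}=x_k-\frac{\langle a_i,x_k\rangle-b_i}{\|a_i\|^2}a_i \tag{1.1}$$

contracts the expected squared error by $1-c/n$ per step [23]. Its sparse variant, based on Bregman projections, also converges linearly [20].

A single corrupted row can undo this progress. QuantileRK therefore rejects rows whose residual exceeds a quantile of the residuals [10, 22]. It has been extended to noisy systems [12], subsampled quantiles [9] and streams [1]. Zhang, Wang and Zhang [25] combined it with the sparse iteration. Their Quantile-RaSK has the factor $1-c/n$ on normalized Gaussian matrices, under a condition that forces $\beta$ to be small. Their parameter range $\beta<q<1-\beta$ is nonempty for every $\beta<1/2$, and they leave the best choice of the quantile $q$ to experiments.

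This raises the question of which rate is possible in the whole range, for any quantile, step size, regularizer or other rule. We answer it for Gaussian rows that are read once and a fixed noise level. The Kaczmarz rate becomes impossible well before $\beta=1/2$, and the best cost then runs through integer powers of $n$.

Earlier negative results on corrupted Gaussian systems concern particular algorithms or restricted computations. The $\ell_1$ decoder fails above $\beta\approx0.239$ [8, 14]. Statistical query and low-degree bounds for corrupted responses appear in [5]. Our thresholds use the moment matching of [6], in the conditional form that defines the generative exponent of [4]. The power $n^{k-1}$ is known as the cost of online gradient descent on a signal of degree $k$ [3], and [13] gives evidence of a trade-off between samples and time for normalized rows.

Unconditional memory bounds for uncorrupted regression [17, 21] are linear in $n$ at constant accuracy. Those of [7] for non-Gaussian component analysis concern a vanishing signal. Our proof builds on the truncation and high-moment method of Raz [18] and Garg, Raz and Tal [19]. The main difficulty is that, applied directly to Gaussian rows, this method stops at about $n$ bits, which is less than one iterate. We pass this barrier by showing that even three memory states together cannot point towards the solution.

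Section 2 gives the model, the tools and the thresholds. Section 3 presents a method and the matching lower bound. Section 4 bounds the first thresholds numerically, and Section 5 concludes. The two longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Row-action methods

**Definition 2.1.** A *$(\beta,\sigma)$-source* with solution $\hat x$ produces independent copies of an equation $(a,b)$, where

$$b=\langle a,\hat x\rangle+b^c+r,\qquad \mathbb P(b^c\ne0)\le\beta .$$

Here $a\sim N(0,I_n)$ and $r\sim N(0,\sigma^2)$ are independent, and $b^c$ may depend on $a$, $r$ and $\hat x$.

By maximal coupling given $a$, an equivalent condition is that $a$ is standard Gaussian and the law of $(a,b)$ is within total variation $\beta$ of the uncorrupted law.

**Definition 2.2.** A *row-action method* with $S$ bits and $T$ rows has states $W_t\in\{0,1\}^S$, with $W_0$ fixed and

$$W_t=\Phi_t(W_{t-1},a_t,b_t),\qquad 1\le t\le T.$$

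Its output is a function of $W_T$. All these maps are arbitrary measurable maps and may use free independent randomness.

With polylogarithmic precision, $S=n\,\mathrm{polylog}(n)$ covers (1.1), Quantile-RaSK with either step size and a subsampled quantile, momentum, and small blocks. Rows used to estimate a quantile count towards $T$.

### 2.2 Probabilistic tools

Let $\nu$ be the uniform law on the unit sphere of $\mathbb R^n$, and let $\gamma=N(0,I_n)$. Write $Z_n=\sqrt n\,\omega_1$ for $\omega\sim\nu$.

**Lemma 2.1** ([2, 15, 16]).

(a) For a unit vector $u$, $\nu(|\langle u,\omega\rangle|\ge t)\le2e^{-nt^2/2}$. If $\nu(D)\ge1/2$, the points at geodesic distance at least $t$ from $D$ have measure at most $2e^{-(n-2)t^2/2}$.

(b) The spherical harmonics of degree $j\ge1$ form a space of dimension $N_j\ge((n-1)/j)^j$, increasing in $j$. They satisfy $\|H\|_\kappa\le(\kappa-1)^{j/2}\|H\|_2$ for $\kappa\ge2$.

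(c) The kernel $f(\sqrt n\langle\omega,v\rangle)$ acts on harmonics of degree $j$ as a scalar $c_j$, and $\sum_jN_jc_j^2=\mathbb Ef(Z_n)^2$. If $\mathbb Ef(Z_n)Z_n^j=0$ for $0\le j\le d$, then $c_0=\dots=c_d=0$.

**Lemma 2.2** (Stein's equation [26]). Let $f$ be continuous with $|f|\le B$, let $\alpha\in\mathbb R$, and let $Z\sim N(0,1)$. There is $\phi\in C^1$ with $|\phi|,|\phi'|\le4B$ and

$$(z-\alpha)\phi(z)-\phi'(z)=f(z)-\mathbb Ef(Z+\alpha).$$

The next lemma is a standard consequence of the Gaussian change of variables [24].

**Lemma 2.3.** Let $U$ be a $C^1$ vector field on $\mathbb R^n$ with $\|U\|,\|DU\|_F\le\varepsilon$, and put $\delta U=\langle U,\xi\rangle-\operatorname{div}U$. If $0\le p\le e^L$, $L\ge0$ and $\int p\,d\gamma\le1$, then $\int p\,\delta U\,d\gamma\le2\varepsilon(L+2)$.

*Proof.* Let $t=1/(2\varepsilon)$. The map $\xi\mapsto\xi-tU(\xi)$ is a diffeomorphism. Since $\log\det(I-M)\ge-\operatorname{tr}M-\|M\|_F^2$ for $\|M\|_F\le1/2$,

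$$1=\int\det(I-tDU)\,e^{t\langle U,\xi\rangle-t^2\|U\|^2/2}d\gamma\ge e^{-3/8}\int e^{t\delta U}d\gamma .$$

Now integrate $t\delta U\le L+e^{t\delta U-L}$ against $p\,d\gamma$. ∎

**Lemma 2.4** ([11, Corollary 1.1]). Let $N$ be a symmetric $n\times n$ matrix with singular values $s_1\ge s_2\ge\cdots$, gap $\Delta=s_p-s_{p+1}>0$, and top $p$ singular vectors $U$. Start from a random orthonormal $X\in\mathbb R^{n\times p}$, and repeatedly replace $X$ by an orthonormal basis of $NX+E$. Suppose that $\varepsilon<1/2$ and that every error $E$ satisfies

$$5\|E\|\le\varepsilon\Delta,\qquad 5\|U^{\top}E\|\le\Delta\frac{\sqrt p-\sqrt{p-1}}{\tau\sqrt n}.$$

Then $\|(I-XX^{\top})U\|\le\varepsilon$ after $O(s_p\Delta^{-1}\log(n\tau/\varepsilon))$ steps, except with probability $\tau^{-\Omega(1)}+e^{-\Omega(n)}$.

### 2.3 The key constants

Let $h_j$ be the orthonormal Hermite polynomials.

**Definition 2.3.** A pair of real random variables $(Z,Y)$ is *$d$-hiding* if $Z\sim N(0,1)$ and $\mathbb E[h_j(Z)\mid Y]=0$ for $1\le j\le d$. Put

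$$\beta_d=\inf\{\mathbb P(Y\ne Z):(Z,Y)\text{ is $d$-hiding}\}.$$

Clearly $\beta_1\le\beta_2\le\cdots$.

**Lemma 2.5.** (a) If $\beta<\beta_d$, there is $\delta\in(0,1)$ with the following property. Whenever $Z\sim N(0,1)$ and $\mathbb P(|Y-Z|>\delta)\le\beta+\delta$, some integers $1\le i\le1/\delta$ and $1\le j\le d$ satisfy

$$|\mathbb E[\tanh^i(Y)h_j(Z)]|\ge\delta .$$

(b) $\beta_d\to1$ as $d\to\infty$.

*Proof.* (a) Otherwise take counterexamples with $\delta\to0$, and let $(Z,U)$ be a weak limit point of $(Z,\tanh Y)$. The portmanteau theorem gives $\mathbb P(U\ne\tanh Z)\le\beta$. Uniform integrability gives $\mathbb E[U^ih_j(Z)]=0$ for all $i\ge0$ and $1\le j\le d$, so $\mathbb E[h_j(Z)\mid U]=0$. Set $Y=\operatorname{artanh}U$ if $|U|<1$, and $Y=0$ otherwise. This pair shows $\beta_d\le\beta$, a contradiction.

(b) Take the same limit of nearly optimal $d$-hiding pairs as $d\to\infty$. All conditional Hermite moments vanish, so $Z$ and $U$ are independent. Hence $1=\mathbb P(U\ne\tanh Z)\le\lim\beta_d$. ∎

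### 2.4 Notations

The standard normal density is $\varphi$. The symmetric Hermite tensor $H_j(a)$ is defined by $\langle H_j(a),e^{\otimes j}\rangle=h_j(\langle a,e\rangle)$ for unit vectors $e$. It satisfies

$$\mathbb E\langle H_j(a),M\rangle^2\le\|M\|_F^2\quad\text{for every tensor }M. \tag{2.1}$$

Constants $c,C$ never depend on $n$ and may change from line to line. We always assume that $n$ is sufficiently large in terms of the fixed parameters.

## 3 The row complexity

### 3.1 Proposed method

The method finds directions from low moments of the rows, weighted by their residuals. It then selects among the iterates by a quantile. Below, $\delta$ comes from Lemma 2.5(a) for $\beta<\beta_{d+1}$, and $C$ denotes sufficiently large constants.

---

**Algorithm: Moment-Quantile$(d)$**

**Input:** a stream of equations, and $\beta,\sigma,d$. Every average uses $Cn^d\log n$ fresh rows.

1. Make $C$ runs. Each starts at $x=0$ and repeats steps 2–5 for $\lceil\sigma^{-2}\rceil$ rounds.
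2. Choose uniformly positive integers $i\le1/\delta$, $j\le d+1$, $p\le C$, and a scale $\hat\rho\in\{\sigma,2\sigma,\dots,\lceil1/\sigma\rceil\sigma\}$. Let $\mathcal M$ denote the tensor $\mathbb E[\tanh^i((b-\langle a,x\rangle)/\hat\rho)H_j(a)]$, which is never stored.
3. If $j=1$, estimate $\mathcal M$ by an average and normalize it to get $w$.
4. If $j\ge2$, draw $\epsilon_1,\dots,\epsilon_{j-2}\in\{\pm1\}^n$ and put $N=\mathcal M(\epsilon_1,\dots,\epsilon_{j-2},\cdot,\cdot)$. Run $C\log n$ steps of Lemma 2.4, estimating each $NX$ by an average. Let $w$ be a random column of the result.
5. Set $x\leftarrow x\pm\sigma w$ with a random sign.

**Output:** the visited point with the smallest median of $|\langle a,x\rangle-b|$ over $C$ fresh rows.

---

**Theorem 3.1** (Upper bound). Let $d\ge1$, $\beta<\min\{\beta_{d+1},1/2\}$ and $0<\sigma\le1$. For every $(\beta,\sigma)$-source with $\|\hat x\|\le1$, the output satisfies

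$$\|x-\hat x\|\le C_{\beta,d}\,\sigma$$

with probability at least $0.99$. The method uses $O(n\log n)$ bits and $O(n^d\log^2n)$ rows, with constants depending on $\beta,d,\sigma$.

The proof is in Appendix A. The constants are large, and the purpose of the method is to identify the exponent.

### 3.2 Lower bound for single-index observations

Fix a law $\mu$ on $\mathbb R$, a constant $B\ge1$, and $C^2$ functions $f_y$, measurable in $y$, such that

- **(F1)** $f_y\ge-1$, and $\int f_y(z)\,\mu(dy)=0$ for every $z$;
- **(F2)** $|f_y|,|f_y'|,|f_y''|\le B$;
- **(F3)** $\mathbb E f_y(Z_n)Z_n^j=0$ for $0\le j\le d$.

For a unit vector $v$, an *observation* is a pair $X=(\omega,y)$ with density $1+f_y(\sqrt n\langle\omega,v\rangle)$ relative to $\nu\otimes\mu$.

**Theorem 3.2.** Assume (F1)–(F3) with $d\ge2$, and let $v\sim\nu$. There is $C_0=C_0(d,B)$ with the following property. Suppose that a row-action method with $S$ bits reads $T$ observations, independent given $v$, where

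$$n\le S\le n^{1.09},\qquad T\le\frac{n^d}{K^{d+1}},\qquad K=C_0\frac Sn\log^2n. \tag{3.1}$$

Then, with probability at least $1-1/n$, its output satisfies

$$|\langle x,v\rangle|\le\frac{C_0\log n}{\sqrt n}\|x\|. \tag{3.2}$$

The proof is in Appendix B.

### 3.3 Lower bound for corrupted, noisy linear systems

We first show that corruptions can produce such observations.

**Lemma 3.1.** Let $\beta>\beta_d$ and $\sigma>0$, and put $\rho=(1+\sigma^2)^{-1/2}$. There are $\mu$ and $f_y$ satisfying (F1)–(F3), with $B$ independent of $n$, such that the following holds for every unit $v$. Draw $a\sim N(0,I_n)$, draw $y$ from $(1+f_y(\sqrt n\langle a,v\rangle/\|a\|))\mu(dy)$, and set $b=y/\rho$. This is a $(\beta,\sigma)$-source with solution $v$.

*Proof.* Take a $d$-hiding pair with $\mathbb P(Y\ne Z)=\beta'<\beta$, and let $\mu$ be the law of $Y$. Let $Z'=\rho Z+\sqrt{1-\rho^2}\,Z''$ with $Z''$ an independent standard normal. Then $Z/\rho$ equals $Z'$ plus independent $N(0,\sigma^2)$ noise. Hence $(Z',Y/\rho)$ is within total variation $\beta'$ of the uncorrupted law.

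Relative to $N(0,1)\otimes\mu$, the pair $(Z',Y)$ has density $1+f^0_y(z)$, where

$$f^0_y(z)=\mathbb E[k(z,Z)-1\mid Y=y],\qquad k(z,t)=\frac{1}{\sqrt{1-\rho^2}}\exp\Big(\frac{t^2}2-\frac{(t-\rho z)^2}{2(1-\rho^2)}\Big).$$

We modify $f^0$ three times. Fix a small $\varepsilon>0$. The constants $C$ below depend only on $d$.

*Truncation.* For large $M$, the set

$$\mathcal Y=\{y:\mathbb E[(1+|Z|^d)1_{|Z|>M}\mid Y=y]\le\varepsilon\}$$

has measure at least $1-\varepsilon$. So $\mathcal E=\{|Z|\le M,\ Y\in\mathcal Y\}$ has probability at least $1-2\varepsilon$. Put

$$f^1_y(z)=\mathbb E[(k(z,Z)-1)1_{\mathcal E}\mid Y=y].$$

This function and its first two derivatives are uniformly bounded. Moreover $f^1_y\ge-1$, $\int f^1_y\,d\mu\le2\varepsilon$, and $\|f^1-f^0\|_1\le4\varepsilon$. Since $\mathbb E\,k(Z',t)h_j(Z')=\rho^jh_j(t)$, the hiding property gives $|\mathbb Ef^1_y(Z')h_j(Z')|\le C\varepsilon$ for all $y$ and $0\le j\le d$. For large $n$ the same holds with $Z_n$ in place of $Z'$.

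*Exact moments.* Fix smooth compactly supported $\zeta_0,\dots,\zeta_d$ with $\mathbb E\zeta_i(Z')h_j(Z')=1_{i=j}$. The corresponding matrix for $Z_n$ tends to the identity. We can therefore subtract $\sum_ic_i(y)\zeta_i$, with $|c_i(y)|\le C\varepsilon$, and obtain $f^2_y$ satisfying (F3).

*Normalization.* We have $f^2_y\ge-1-C\varepsilon$ and $\bar f:=\int f^2_y\,d\mu\le C\varepsilon$. Thus

$$f_y=(f^2_y-\bar f)/(1+2C\varepsilon)$$

satisfies (F1)–(F3). Since $\int f^0_y\,d\mu=0$, we also have $\|\bar f\|_1\le C\varepsilon$, and so $\|f-f^0\|_1\le C\varepsilon$.

Finally, replacing $\langle a,v\rangle$ by $\sqrt n\langle a,v\rangle/\|a\|$ changes the law by $O(B/\sqrt n)$ in total variation. The distance from the uncorrupted law is at most $\beta'+C\varepsilon+o(1)\le\beta$. ∎

**Theorem 3.3** (Lower bound). Let $d\ge2$, $\beta>\beta_d$ and $\sigma>0$. There is $C_0=C_0(d,\beta,\sigma)$ such that, for every row-action method satisfying (3.1), some $(\beta,\sigma)$-source with $\|\hat x\|=1$ gives

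$$|\langle x,\hat x\rangle|\le\frac{C_0\log n}{\sqrt n}\|x\|$$

with probability at least $1-1/n$. On this event $\|x-\hat x\|\ge1-o(1)$.

*Proof.* In Lemma 3.1, the norm $\|a\|$ is independent of $(a/\|a\|,y)$, so it can be supplied by the method's own randomness. Apply Theorem 3.2, and fix a $v$ for which the probability of (3.2) is at least its average. ∎

**Corollary 3.1.** Let $d\ge1$ and $\beta_d<\beta<\min\{\beta_{d+1},1/2\}$, and fix a sufficiently small $\sigma>0$. Consider methods with $n^{1+o(1)}$ bits that achieve $\|x-\hat x\|\le1/2$ with probability $0.99$ on all $(\beta,\sigma)$-sources with $\|\hat x\|\le1$. The least number of rows they need is $n^{d+o(1)}$.

*Proof.* Combine Theorems 3.1 and 3.3. For $d=1$ the lower bound is elementary. With $o(n)$ uncorrupted rows, the component of a random unit solution orthogonal to the rows has norm $1-o(1)$ and a symmetric conditional law. ∎

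By Lemma 2.5(b) and Theorem 3.1, the exponent is thus characterized for all but finitely many $\beta<1/2$.

**Remark 3.1.** Memory is the only obstruction. With $O(n)$ stored equations, the median estimate (A.1) holds uniformly in $x$ by the Vapnik–Chervonenkis inequality. Minimizing the median residual then gives error $O(\sigma)$ for every $\beta<1/2$.

**Remark 3.2.** Padding the rows with independent Gaussians gives Theorem 3.3 for $s$-sparse solutions, with $s$ in place of $n$. For $s=n^{1-o(1)}$, therefore, no sparsity-promoting projection improves the exponent.

**Remark 3.3.** Consider a fixed system of $m\gg T^2$ equations drawn from the source. Uniform sampling repeats a row with probability $o(1)$, so the lower bound applies with probability $1-o(1)$. It does not cover repeated sweeps through a small system.

### 3.4 The idea of the lower bound

We compare the true observations with pure noise, and follow the likelihood of $v$ given the memory state. If that likelihood is at most $e^K$, a typical observation changes the logarithm of a weighted average of it by about $(K/n)^{(d+1)/2}$. This produces the power $n^d$.

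Rare observations do more when they align with a direction in which the weighted likelihood is concentrated. We therefore remove a few spherical caps from each weighted likelihood. The centres of these caps depend on three memory states. A separate argument, based on Stein's equation, shows that $v$ almost never lies in such a cap. Together the two arguments keep the likelihood below $e^K$.

## 4 Numerical bounds on the thresholds

**Proposition 4.1.** $0.239<\beta_1\le\beta_2<0.318$ and $\beta_3<0.46$.

*Proof.* **The bound on $\beta_1$.** A $1$-hiding pair satisfies

$$0=\mathbb E[Z\operatorname{sign}Y]\ge\mathbb E|Z|-2\,\mathbb E[|Z|1_{Y\ne Z}].$$

The smallest event carrying half of $\mathbb E|Z|$ is $\{|Z|>\sqrt{2\log2}\}$, whose probability exceeds $0.239$.

**The bound on $\beta_2$.** Let $Y'$ and $Z'$ have density $|z^2-1|\varphi(z)/(2\varphi(1))$ on $|z|<1$ and on $|z|>1$, respectively. For $0<u<1$,

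$$\mathbb P(|Y'|\le u)=\frac{u\varphi(u)}{\varphi(1)}\ge\frac{\varphi(1/u)}{u\varphi(1)}=\mathbb P(1/|Z'|\le u).$$

The inequality is $\sinh t\ge t$ with $t=2\log(1/u)$. We may thus couple the moduli so that $|Y'|\le1/|Z'|$. With $\Theta(z)=z/(z^2-1)$, this gives $|\Theta(Y')|\le|\Theta(Z')|$.

Give $Y'$ a uniform sign, and choose the sign of $Z'$ so that $\mathbb E[\Theta(Z')\mid Y',|Z'|]=\Theta(Y')$. By symmetry $Z'$ has the correct law.

Now let $Y=Z$ if $|Z|<1$. Otherwise draw $Y$ from the law of $Y'$ given $Z'=Z$. For bounded $\tau$ and $\psi\in\{1,\Theta\}$,

$$\mathbb E[\tau(Y)(Z^2-1)\psi(Z)]=2\varphi(1)\,\mathbb E[\tau(Y')(\psi(Z')-\psi(Y'))]=0.$$

The pair is $2$-hiding, so $\beta_2\le\mathbb P(|Z|>1)<0.318$.

**The bound on $\beta_3$.** Let $t=0.74$, and let $t'>1$ solve $t'\varphi(t')=t\varphi(t)$. Put $I_1=(t,t')$, $I_2=(t',\infty)$, $m_i=\int_{I_i}z\varphi$ and $r_i=m_i^{-1}\int_{I_i}z^3\varphi$. Numerically,

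$$t'\approx1.285,\quad m_1\approx0.1287,\quad m_2\approx0.1747,\quad r_1\approx1.049,\quad r_2\approx3.651.$$

On $[-t,t]$ define

$$q_1(y)=\frac{y^3-r_2y}{m_1(r_2-r_1)},\qquad q_2(y)=\frac{r_1y-y^3}{m_2(r_2-r_1)},\qquad p_2(y)=\frac{1-y^2}{t\varphi(t)}.$$

Then $|q_2|<1<p_2$ and $\int_0^tp_2\varphi=1$. Also $\int_0^t|q_1|\varphi\approx0.967<1$, so adding a positive constant to $|q_1|$ gives $p_1$ with $\int_0^tp_1\varphi=1$.

Let $Y=Z$ if $|Z|\le t$. If $|Z|\in I_i$, draw $Y\in[-t,t]$ with density $\frac12(p_i+q_i\operatorname{sign}Z)\varphi$. The conditional means of $Z$ and $Z^3$ vanish because

$$y+\sum_im_iq_i(y)=0,\qquad y^3+\sum_im_ir_iq_i(y)=0.$$

That of $Z^2-1$ vanishes because $(z^2-1)\varphi$ integrates to $0$ on $I_1$ and to $t\varphi(t)$ on $I_2$. Hence $\beta_3\le\mathbb P(|Z|>0.74)<0.46$. ∎

## 5 Conclusion

For streamed Gaussian equations with a fixed small noise level, we have characterized the exponent of the number of rows needed by methods with near-linear memory, except at finitely many values of $\beta$. At $32\%$ corruption, no such method retains the Kaczmarz rate.

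The argument does not cover noiseless systems, repeated sweeps, or memory between $n^{1.09}$ and $n^2$ bits. It also leaves open the exponent for very sparse solutions.

## Appendix

### A Proof of Theorem 3.1

The proof has three steps. The constants in the first depend only on $\beta$ and $d$.

**One round.** Let $\rho=\|\hat x-x\|\in[2\sigma/\delta^2,1]$, $e=(\hat x-x)/\rho$ and $Z=\langle a,e\rangle$. Suppose that $\rho\le\hat\rho\le\rho+\sigma$, and put $Y=(b-\langle a,x\rangle)/\hat\rho$. Since

$$\mathbb E|(\rho Z+r)/\hat\rho-Z|\le2\sigma/\rho\le\delta^2,$$

Lemma 2.5(a) applies. For some $i,j$ it gives $|\langle\mathcal M,e^{\otimes j}\rangle|\ge\delta$. By (2.1), $\|\mathcal M\|_F\le1$.

If $j=1$, the average has error $o(1)$ in probability, so $|\langle w,e\rangle|\ge\delta/2$ with probability $1-o(1)$.

If $j\ge2$, then $\mathbb E\|N\|_F^2\le1$, and $e^{\top}Ne$ is a multilinear form in random signs with second moment at least $\delta^2$. By the Bonami, Paley–Zygmund and Markov inequalities, with probability at least $c$,

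$$|e^{\top}Ne|\ge\delta/2,\qquad\|N\|_F\le C.$$

Then $s_1\ge\delta/2$ and $s_p\le C/\sqrt p$. Hence some $p\le C$ has $s_{p+1}\le\delta/4$ and $s_p-s_{p+1}\ge c$. From $\delta/2\le s_1\|U^{\top}e\|^2+\delta/4$ we get $\|U^{\top}e\|\ge c$.

By (2.1), the one-row estimate of a column of $NX$ has variance at most $n^{j-2}\le n^{d-1}$ in every direction. An average over $C'n^d\log n$ rows therefore has error $E$ with

$$\mathbb E\|E\|_F^2\le\frac{p}{C'\log n},\qquad\mathbb E\|U^{\top}E\|_F^2\le\frac{p^2}{C'n\log n}.$$

Take $\varepsilon$ small and $\tau,C'$ large. By Markov's inequality, the conditions of Lemma 2.4 hold in all $O(\log n)$ steps with probability at least $0.9$. The lemma then gives $\|X^{\top}e\|\ge\|U^{\top}e\|-\varepsilon\ge c$ with constant probability.

Only a constant number of vectors is stored. Rounding them to $O(\log n)$ bits per entry adds a negligible term to $E$.

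**Descent.** Each random parameter has a bounded number of choices. So with probability at least $c(\beta,d,\sigma)>0$, the signed direction has inner product at least $c_1$ with $e$, where $c_1=c_1(\beta,d)\le\delta^2/2$. If $\rho\ge\sigma/c_1$, such a round lowers $\rho^2$ by at least $\sigma^2$. A run thus reaches $\rho\le\sigma/c_1$ with probability bounded below. With enough runs, one does so with probability $0.995$.

**Selection.** Put $\theta=(1/2-\beta)/2$. With probability $0.995$, the empirical median $Q(x)$ at every visited point lies between the population quantiles of levels $1/2\pm\theta$. The uncorrupted residual is $N(0,\|x-\hat x\|^2+\sigma^2)$, so $Q(x)$ lies between the $\theta$- and $(1-\theta)$-quantiles of its modulus. Therefore

$$c_\beta\le\frac{Q(x)}{\sqrt{\|x-\hat x\|^2+\sigma^2}}\le C_\beta, \tag{A.1}$$

and the point with the smallest median has error at most $C_{\beta,d}\,\sigma$. ∎

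### B Proof of Theorem 3.2

Constants now depend only on $d$ and $B$. By (3.1), we may assume $\log^2n\le K\le n^{1/10}$. We fix the randomness of the method, so that it is deterministic.

Write $v=\xi/\|\xi\|$ with $\xi\sim\gamma$, and put $F_X(\xi)=f_y(\sqrt n\langle\omega,v\rangle)$. We use three laws:

- under $\mathbb P_0$, the observations are independent with law $\nu\otimes\mu$;
- under $\mathbb P_\xi$, they are independent with density $1+F_X(\xi)$;
- $\mathbb P$ is the true joint law of $\xi$ and the observations.

A *weight* is a function $p:\mathbb R^n\to[0,e^{5K}]$ with $\int p\,d\gamma\le1$. Put

$$G_p(X)=\int F_X\,p\,d\gamma .$$

Then $-1\le G_p\le B$, and $\mathbb E_0G_p=0$ by (F1).

#### B.1 One observation

**Lemma B.1.** There is $C_1\ge1$ such that, for every weight $p$, every $y$ and every $q\ge1$,

$$\nu\big(|G_p(\cdot,y)|>(C_1qK/n)^{(d+1)/2}\big)\le2e^{-q}.$$

*Proof.* It suffices to bound the mean of $G_p(\cdot,y)$ over any set $D$ with $\nu(D)\ge e^{-q}$. Let $g=1_D/\nu(D)$, and let $\bar p\le e^{5K}$ be the density of $v$ under $p\,d\gamma$. Denote their components of degree $j$ by $g_j$ and $\bar p_j$. By Lemma 2.1(c), the mean is

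$$\sum_{j>d}c_j\langle g_j,\bar p_j\rangle,\qquad |c_j|\le BN_j^{-1/2}.$$

Hölder's inequality and Lemma 2.1(b), with $\kappa=2+2q/j$, give

$$\|g_j\|_2\le e^{q/\kappa}(\kappa-1)^{j/2}\le(e(1+2q/j))^{j/2}.$$

The same holds for $\bar p_j$ with $5K$ in place of $q$. Let $J=d+1+\lceil q+5K\rceil$. For $d<j\le J$, the $j$-th term has modulus at most

$$B\Big(\frac{e^2(j+2q)(j+10K)}{j(n-1)}\Big)^{j/2}\le B(CqK/n)^{j/2}.$$

The terms with $j>J$ total at most

$$BN_J^{-1/2}\|g\|_2\|\bar p\|_2\le B(eJ/(n-1))^{J/2}\le B(CqK/n)^{J/2}.$$

If $CqK/n\le1/4$, we sum the geometric series. Otherwise the claim follows from $|G_p|\le B$ by enlarging $C_1$. ∎

Put $q_0=n/(16C_1^3K^3)$ and $\eta=(C_1q_0K/n)^{3/2}$. Then $\eta=cK^{-3}$, and $K\le n^{1/10}$ gives

$$K^{3/2}/\sqrt n=o(\eta). \tag{B.1}$$

**Lemma B.2.** Let $p$ be a weight, $G\le G_p$ and $n/K\le k\le n$. Suppose that

$$\mathbb P_0(G>\tau)\le2e^{-2k\tau}\quad\text{for all }\tau\ge\eta. \tag{B.2}$$

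Then $\mathbb E_0e^{kG}\le\exp(Ck^2(K/n)^{d+1})$.

*Proof.* Lemma B.1 gives $\|G_p\|_4^2\le C(K/n)^{d+1}$. For $1\le q\le q_0$ we have $2n(C_1qK/n)^{3/2}\le q/2$. As $d\ge2$, Lemma B.1 also gives

$$\mathbb P_0\big(2n\min(|G_p|,\eta)>q/2\big)\le2e^{-q}\qquad(q\ge1),$$

the event being empty for $q\ge q_0$. Hence $\mathbb E_0e^{2n\min(|G_p|,\eta)}\le C$.

Using $e^x\le1+x+x^2e^{\max(x,0)}$, $\mathbb E_0G_p=0$ and Cauchy–Schwarz, we obtain

$$\mathbb E_0e^{k\min(G_p,\eta)}\le1+Ck^2(K/n)^{d+1}.$$

By (B.2), $\mathbb E_0[e^{kG};G>\eta]\le4e^{-k\eta}$. This is negligible, because $k\eta\ge cn^{0.6}$. ∎

We verify (B.2) in two situations.

**Lemma B.3.** Let $R\ge1$, and let $p$ be a weight with $\int n\langle e,v\rangle^2p\,d\gamma\le2R^2$ for all unit $e$. Then $G_p$ satisfies (B.2) with $k=n/(64BR^2)$.

*Proof.* Fix $y$ and write $G=G_p(\cdot,y)$. By (F2), its Euclidean Hessian has norm at most $2BR^2$, and its gradient has norm at most $\sqrt2BR$. Its second derivative along any unit-speed great circle is therefore at most $H=4BR^2$ in modulus.

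Integration by parts on the sphere, Lemma B.1 and (B.1) give

$$\int\|\nabla_{S}G\|^2d\nu=-\int G\,\Delta_SG\,d\nu\le nH\int|G|\,d\nu=o(H\eta).$$

So $D=\{|G|\le\eta/4,\ \|\nabla_SG\|^2\le H\eta/2\}$ has measure at least $1/2$. At distance $t$ from $D$,

$$G\le\eta/4+t\sqrt{H\eta/2}+Ht^2/2\le\eta/2+Ht^2.$$

Thus $G>\tau\ge\eta$ forces $t^2\ge\tau/(2H)$, and Lemma 2.1(a) applies. ∎

For the second situation, fix a $(1/n)$-net $\mathcal N$ of the sphere with $|\mathcal N|\le(3n)^n$. Fix a smooth $\chi$ with $\chi(z)=z$ on $[-K,K]$, $|\chi|\le2K$ and $0\le\chi'\le1$. For $u\in\mathcal N$ and $0\le\Lambda\le e^{3K}$, define

$$g_u(\xi)=e^{\chi(\langle u,\xi\rangle)},\qquad M^u=1+\int\Lambda g_u\,d\gamma,\qquad p_u=\Lambda g_u/M^u.$$

Each $p_u$ is a weight. Call $X=(\omega,y)$ *regular for $\Lambda$* if

$$G_{p_u}(X)\le B\langle u,\omega\rangle^2+\eta/2\quad\text{for all }u\in\mathcal N\text{ simultaneously.}$$

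**Lemma B.4.** The irregular observations have $\mathbb P_0$-probability at most $e^{-K}$.

*Proof.* Suppose not, and let $Q$ be $\mathbb P_0$ conditioned on irregularity. For each irregular $X$, choose a violating $u=u_X$. Put $\alpha=\langle u,\omega\rangle$ and $z=\langle\omega,\xi\rangle$.

*Reduction to Stein's equation.* Outside a set of $\gamma$-measure $Ce^{-6K}$, both $|z|$ and $|\|\xi\|-\sqrt n|$ are at most $C\sqrt K$. Hence

$$\int|F_X-f_y(z)|\,p_u\,d\gamma\le CK/\sqrt n.$$

Couple $Z=\xi_1$ with $Z_n=\sqrt n\,\xi_1/\|\xi\|$. By (F2) and (F3), the function $\alpha\mapsto\mathbb Ef_y(Z+\alpha)$ and its derivative are $O(n^{-1/2})$ at $0$. So it is at most $B\alpha^2+Cn^{-1/2}$.

Let $\phi=\phi_X$ be given by Lemma 2.2 for $f_y$ and $\alpha$, and write $\chi'=\chi'(\langle u,\xi\rangle)$. The set where $\chi'\ne1$ has $p_u\gamma$-mass at most $2e^{5K-K^2/2}$. Combining these facts,

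$$\frac\eta2<\int\big[(z-\alpha\chi')\phi(z)-\phi'(z)\big]p_u\,d\gamma+\frac{CK}{\sqrt n}. \tag{B.3}$$

*Averaging over $X$.* Put $\bar p=\int p_{u_X}Q(dX)$, which is a weight. For each $\xi$, let $Q_\xi$ be the probability law proportional to $(g_{u_X}(\xi)/M^{u_X})\,Q(dX)$. Then

$$p_{u_X}(\xi)\,Q(dX)=\bar p(\xi)\,Q_\xi(dX).$$

Since $e^{-2K}\le g_u\le e^{2K}$ and $1\le M^u\le2e^{5K}$, the law $Q_\xi$ has density at most $2e^{10K}$ relative to $\mathbb P_0$. Lemma 2.1(a) gives $Q_\xi[\omega\omega^{\top}]\preceq C(K/n)I$. By Cauchy–Schwarz, every scalar function $\psi$ satisfies

$$\|Q_\xi[\psi\,\omega]\|^2\le C(K/n)\,Q_\xi[\psi^2]. \tag{B.4}$$

Define the vector field $U(\xi)=Q_\xi[\phi(z)\omega]$, and let $\bar u=Q_\xi[\chi'u]$. Differentiation gives

$$DU=Q_\xi\big[\omega\,(\phi'(z)\omega+\phi(z)(\chi'u-\bar u))^{\top}\big].$$

Applying (B.4) to $U$ and to each column of $DU$ yields $\|U\|,\|DU\|_F\le C\sqrt{K/n}$. Taking the trace yields

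$$\delta U=Q_\xi\big[(z-\alpha\chi')\phi(z)-\phi'(z)\big]+\langle U,\bar u\rangle .$$

Now average (B.3) over $Q$ and apply Lemma 2.3:

$$\frac\eta2\le\int\bar p\,\delta U\,d\gamma+\frac{CK}{\sqrt n}\le\frac{CK^{3/2}}{\sqrt n}.$$

This contradicts (B.1). ∎

#### B.2 Many observations

A *process* is a finite-valued sequence $V_t$, with $V_0$ constant and $V_t$ a function of $(V_{t-1},X_t)$. Values of $\mathbb P_0$-probability zero never occur and are discarded.

Let $\mathcal A_t$ be decreasing events, with $\mathcal A_t$ determined by $(\xi,X_1,\dots,X_t)$. Their *truncated likelihood* is

$$\Lambda_t(\xi)=\frac{\mathbb P_\xi(V_t=w,\ \mathcal A_t)}{\mathbb P_0(V_t=w)}\Big|_{w=V_t}.$$

Since $\mathcal A_t\subset\mathcal A_{t-1}$,

$$\Lambda_t(\xi)\le\mathbb E_0\big[\Lambda_{t-1}(\xi)(1+F_{X_t}(\xi))\mid V_t\big]. \tag{B.5}$$

We need two further facts. First, let $M_t\ge0$ be a function of $V_t$, and let $G_t\ge-1$ be a function of $(V_{t-1},X_t)$. If $M_t\le\mathbb E_0[M_{t-1}(1+G_t)\mid V_t]$ for $t_0<t\le t_1$, then

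$$M_{t_1}\le\mathbb E_0[M_{t_0}\Pi\mid V_{t_1}],\qquad\Pi=\prod_{t_0<t\le t_1}(1+G_t). \tag{B.6}$$

This follows by induction, because $X_t$ is independent of the past under $\mathbb P_0$.

Second, take $N$ such products, and suppose that every $G_t$ satisfies the hypotheses of Lemma B.2 given $V_{t-1}$, with a common $k$. Bounding a maximum by a sum gives

$$\mathbb E_0[\max\Pi^k\mid V_{t_0}]^{1/k}\le N^{1/k}\exp\big(CTk(K/n)^{d+1}\big)\le CN^{1/k}. \tag{B.7}$$

The last inequality is where the bound on $T$ in (3.1) is used.

**Lemma B.5.** There is $R=C\log n$ with the following property. Let $t_1\le T$, and let $V_t$ be a process, with any number of states, such that $\Lambda_t\le e^{3K}$ for $t<t_1$. Then every unit vector $e$ determined by $V_{t_1}$ satisfies

$$\mathbb P\big(\mathcal A_{t_1-1},\ \sqrt n|\langle e,v\rangle|>R\big)\le n^{-3d-4}.$$

*Proof.* Set $\mathcal A_{t_1}=\mathcal A_{t_1-1}$. Recursively shrink $\mathcal A_t$ to $\mathcal A'_t$ by requiring that each $X_i$, $i\le t$, be regular for the truncated likelihood $\Lambda'_{i-1}$ of $\mathcal A'_{i-1}$. Observations have density at most $1+B$. By Lemma B.4, the shrinking removes probability at most $T(1+B)e^{-K}$.

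For $u\in\mathcal N$, define $M^u_t$ and $p_{u,t}$ from $\Lambda'_t$ as above. Let $G^u_t$ equal $G_{p_{u,t-1}}(X_t)$ if $X_t$ is regular, and the minimum of this number and $0$ otherwise. Then

$$M^u_t\le\mathbb E_0[M^u_{t-1}(1+G^u_t)\mid V_t].$$

Indeed, regular observations are covered by (B.5). Irregular ones contribute nothing to $\Lambda'_t$, and $M^u_{t-1}(1+G^u_t)\ge1$ always holds.

If $G^u_t>\tau\ge\eta$, then $X_t$ is regular and $\langle u,\omega_t\rangle^2\ge\tau/(2B)$. So (B.2) holds with $k=n/(8B)$.

Let $u$ be the net point nearest to $e$. Since $M_0^u\le4$, (B.6) and (B.7) give

$$\mathbb E\big[1_{\mathcal A'_{t_1}}g_u(\xi)\big]\le\mathbb E_0M^u_{t_1}\le C|\mathcal N|^{8B/n}\le n^{C}.$$

Except with probability $e^{-cn}$, we have $\sqrt n/2\le\|\xi\|\le n$. In that case $\sqrt n\langle e,v\rangle>R$ implies $g_u(\xi)\ge e^{R/2-1}$, because $R\le K$ for large $n$. Markov's inequality, applied to $e$ and to $-e$, finishes the proof. ∎

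#### B.3 Completion of the proof

Let $R$ be as in Lemma B.5 and $k=n/(64BR^2)$. Choose $C_0$ so large that $R\le C_0\log n$ and $S/k\le K/4$. In particular $k\ge n/K$.

For $i\le t$, define the likelihood ratio of the transition from $W_i$ to $W_t$,

$$L_{i,t}(\xi)=\frac{\mathbb P_\xi(W_t\mid W_i)}{\mathbb P_0(W_t\mid W_i)}.$$

Let $\mathcal A_t$ be the event that $L_{i,j}(\xi)\le e^K$ for all $i\le j\le t$. The states form a Markov chain under both $\mathbb P_\xi$ and $\mathbb P_0$. Hence a process that records the current state and $l$ states from fixed earlier times satisfies

$$\Lambda_t\le e^{(l+1)K}. \tag{B.8}$$

Fix $t_0<t_1\le T$. We bound the probability of a first failure,

$$\mathcal F=\mathcal A_{t_1-1}\cap\{L_{t_0,t_1}(\xi)>e^K\}.$$

Use the process $V_t=(W_{\min(t,t_0)},W_t)$. For each possible value $w$ of $V_{t_1}$, let $g_w(\xi)$ be the indicator that $L_{t_0,t_1}(\xi)>e^K$ when $V_{t_1}=w$.

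**Step 1: removing caps.** A *cap* is a set $\{\xi:\sqrt n|\langle e,v\rangle|>R\}$ with $e$ a unit vector. Given $0\le\psi\le e^{2K}$, we can set $\psi$ to zero on at most $n^2$ caps so that afterwards

$$\int n\langle e,v\rangle^2\psi\,d\gamma\le2R^2M\quad\text{for all unit }e,\qquad M=e^{-K}+\int\psi\,d\gamma . \tag{B.9}$$

Indeed, if (B.9) fails for $e$, the cap of $e$ carries mass at least $M/n$. Removing it multiplies $M$ by at most $1-1/n$. As $e^{-K}\le M\le2e^{2K}$, this can happen at most $n(3K+1)\le n^2$ times.

For each $w$, define events $\mathcal A^w_t$ recursively for $t_0\le t<t_1$. Start from $\mathcal A_t\cap\mathcal A^w_{t-1}$, or from $\mathcal A_{t_0}$ when $t=t_0$. Let $\psi$ be $g_w$ times its truncated likelihood, so that $\psi\le e^{2K}$ by (B.8). Then require in addition that $\xi$ avoid the caps chosen for $\psi$. Finally put $\mathcal A^w_{t_1}=\mathcal A^w_{t_1-1}$.

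**Step 2: the caps are rarely hit.** Take $w=V_{t_1}$. The caps removed at time $t$ are determined by $(W_{t_0},W_t,W_{t_1})$. By (B.8), Lemma B.5 applies to the process that records these states. So the probability that $\mathcal A_{t_1-1}$ holds and $\xi$ lies in a removed cap is at most

$$T\cdot n^2\cdot n^{-3d-4}\le n^{-2d-2}.$$

**Step 3: the remaining probability.** Let $\Lambda^w_t$ be the truncated likelihood of $\mathcal A^w_t$, and put

$$M^w_t=e^{-K}+\int\Lambda^w_tg_w\,d\gamma,\qquad p^w_t=\Lambda^w_tg_w/M^w_t,\qquad G^w_t=G_{p^w_{t-1}}(X_t).$$

For $t<t_1$, the function $p^w_t$ is a weight, and by (B.9) it satisfies the hypothesis of Lemma B.3. By (B.5) and (B.6), the part of $\mathcal F$ not counted in Step 2 has probability at most

$$\sum_w\mathbb E_0\big[1_{V_{t_1}=w}M^w_{t_1}\big]\le\mathbb E_0\big[M^{w}_{t_0}\Pi^{w}\big|_{w=V_{t_1}}\big]. \tag{B.10}$$

Condition on $W_{t_0}$. At most $2^S$ values of $w$ remain. By (B.7), the conditional $L^2$ norm of $\max_w\Pi^w$ is at most $C2^{S/k}\le Ce^{K/4}$.

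For the other factor, let

$$\bar L=\int L_{0,t_0}\,d\gamma,\qquad J=\int L_{0,t_0}\,g_{V_{t_1}}\,d\gamma .$$

Then $M^{V_{t_1}}_{t_0}\le e^{-K}+J$ and $J\le\bar L$. For each $\xi$ we have $\mathbb E_0[L_{t_0,t_1}(\xi)\mid W_{t_0}]=1$, so Markov's inequality gives $\mathbb E_0[J\mid W_{t_0}]\le e^{-K}\bar L$. Hence

$$\mathbb E_0[J^2\mid W_{t_0}]\le e^{-K}\bar L^2.$$

By Cauchy–Schwarz and $\mathbb E_0\bar L=1$, the right side of (B.10) is at most $Ce^{-K/4}$.

**Step 4: conclusion.** Summing over the at most $n^{2d}$ pairs $(t_0,t_1)$,

$$\mathbb P(\mathcal A_T^c)\le n^{-2}+Cn^{2d}e^{-K/4}\le2n^{-2}.$$

Finally, apply Lemma B.5 to $V_t=W_t$ and $e=x/\|x\|$, choosing $e$ arbitrarily if $x=0$. It follows that (3.2) fails with probability at most $2n^{-2}+n^{-3d-4}\le1/n$. ∎
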